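\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Pt}{\mathbb{P}_n^{*}}
\newcommand{\Qz}{\hat{Q}^{(0)}}
\newcommand{\cip}{\mbox{$\perp\!\!\!\perp$}}

\begin{document}

\title{A short proof of the oracle bound for the i-learner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The i-learner \citep{vm} predicts a counterfactual outcome in two lasso steps. The first targets an initial outcome regression, and the second regresses the resulting imputed outcomes on covariates. Its main guarantee bounds the mean squared error by an excess risk, a product of nuisance errors and a targeting remainder. The existing derivation combines functional Taylor expansions with rates imported from the theory of penalized sieves. We obtain the bound directly from the first-order conditions of the two lasso problems, using no results beyond the inequalities of Hoeffding and Bernstein. The argument leaves no excess risk to be evaluated. It shows that the error is of the order $n^{-2/3}$, up to logarithmic factors, plus the product term, however slowly the initial outcome regression converges. Two examples show where the original, informal statement needs qualification.

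\medskip
Key-words: Causal prediction; Double robustness; Lasso; Meta-learner; Sieve; Targeted learning.

\section{Introduction}

Decisions about treatment are often supported by predictions of the outcome $Y^1$ that a subject with covariates $Z$ would experience if treated. In observational studies, these predictions depend on estimates of an outcome regression and a propensity score, which may converge slowly. Orthogonal learners \citep{foster,kennedy} limit the damage by letting the two errors enter only through their product. The DR-learner achieves this by regressing an inverse probability weighted pseudo-outcome on $Z$, and can be unstable when the weights are large.

\cite{vm}, hereafter VM, proposed the i-learner, which regresses imputed outcomes on $Z$ after a targeting step in many directions \citep{luedtke}. Their analysis (Section 2.4 and Appendices A and B of the arXiv version, to which we refer throughout) first expands the orthogonal population loss in the nuisance parameters. It then replaces the gap between that loss and the imputation loss by a sample average. This average is bounded by means of an $l_1$ convergence rate and two approximation lemmas from \cite{zhang}, and the order of the remaining excess risk is anticipated from the same source. Much of the work thus lies in imported lasso theory, developed for observed rather than imputed outcomes. The closest other analysis is that of the EP-learner \citep{ep}, which covers more general risks, uses a different targeting step, and relies on entropy bounds and maximal inequalities. \cite{pryce} extend that learner to missing outcomes, and \cite{rodriguez} study pointwise inference after lasso targeting over spline bases.

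In this article we will work with scores instead of losses. Targeting brings the score vector of the imputed outcomes, coordinate by coordinate, close to that of the double robust pseudo-outcomes. The gap is of the order of a lasso penalty, so the penalty in the final regression absorbs it in the same way as it absorbs noise. A single inequality then gives both the mean squared error and the $l_1$ error.

The ingredients are familiar. The double robust identity goes back to \cite{robins}, and the use of first-order conditions and H\"older's inequality for the targeting remainder is due to VM. \cite{nekipelov} treat nuisance error as a perturbation of the lasso score. Our last step is a version of the usual lasso argument \citep{bunea,bickel}, with Gram matrices compared entrywise as in \cite{geer}. The covering argument is the standard one for the norm of a random matrix \citep[Chapter 4]{vershynin}.

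\section{Proposal}

Let $Y$ be an outcome, $A$ a treatment coded 0 or 1, and $L$ a covariate vector with $d$-dimensional subvector $Z$. We assume $Y^1\cip A|L$ and consistency, and write $g(L)=P(A=1|L)$ and $Q(L)=E(Y|A=1,L)$. Let $b=(b_1,\ldots,b_J)'$ be a vector of basis functions of $Z$. The estimand $m(Z)$ minimizes $E[\{Y^1-f(Z)\}^2]$ over a convex class $\Gamma$ that contains the span of $b$. It equals $E(Y^1|Z)$ when this lies in $\Gamma$, which we do not require.

We write $P$ for the expectation over a new observation, with fitted functions held fixed, and $\|f\|^2=P(f^2)$. Further, $\|\cdot\|_\infty$ is the essential supremum, and $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ are the usual vector norms. By convexity,
\begin{equation}\label{proj}
P\{(Q-m)(f-m)\}\leq 0\quad\text{for all }f\in\Gamma,\qquad\text{and hence}\qquad P\{(Q-m)b\}=0,
\end{equation}
as is seen by taking $f=xb_j$ with $x\to\pm\infty$.

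\subsection{Targeting and imputing}

Let $\hat g$ and $\Qz$ be initial estimators of $g$ and $Q$, and put $w=(1-\hat g)/\hat g$. Let $\Pt$ and $\Pn$ denote averages over the samples used for targeting and for the final regression, respectively. Each is an i.i.d.\ sample of size proportional to $n$. They may coincide, overlap or be disjoint. With the identity link, for which VM state their result, the i-learner $\hat m$ is given by
\begin{align*}
\hat\epsilon&\in\arg\min_{\epsilon}\ \tfrac12\Pt\{A(Y-\Qz-wb'\epsilon)^2\}+\lambda|\epsilon|_1, & \hat Q&=\Qz+wb'\hat\epsilon,\\
\hat\gamma&\in\arg\min_{v}\ \tfrac12\Pn\{(\tilde Y-b'v)^2\}+\mu|v|_1, & \hat m&=b'\hat\gamma,
\end{align*}
where $\tilde Y=AY+(1-A)\hat Q$ is the imputed outcome. With $C=Aw(Y-\hat Q)$, the first-order conditions are
\begin{equation}\label{kkt}
\Pt(Cb)=\lambda z^*,\qquad \Pn\{(\tilde Y-\hat m)b\}=\mu z.
\end{equation}
Here, $z^*,z\in[-1,1]^J$ satisfy $z^*_j\hat\epsilon_j=|\hat\epsilon_j|$ and $z_j\hat\gamma_j=|\hat\gamma_j|$ for all $j$.

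\subsection{Replacing the expansions by an identity}

The sum $\tilde Y+C=\hat Q+A(Y-\hat Q)/\hat g$ is the double robust pseudo-outcome. For a new observation, therefore,
\begin{equation}\label{dr}
E(\tilde Y+C|L)=Q+R,\qquad R=(\hat g-g)(\hat Q-Q)/\hat g.
\end{equation}
When $\hat g\geq\sigma>0$, we have $\|R\|^2\leq\Pi/\sigma^2$, where
\[\Pi=P\{(\hat g-g)^2(\hat Q-Q)^2\}\]
is the product term.

This identity already yields the general inequality that VM derive by Taylor expansion. Let ${\cal L}(f)=P\{(\tilde Y-f)^2\}$. Expanding the square gives $\|f-m\|^2={\cal L}(f)-{\cal L}(m)+2P\{(Q-m+R-C)(f-m)\}$. By (\ref{proj}), for all $f\in\Gamma$ and $0<\eta<1$,
\[(1-\eta)\|f-m\|^2\leq{\cal L}(f)-{\cal L}(m)+\frac{\Pi}{\eta\sigma^2}-2P\{C(f-m)\}.\]
For the orthogonal loss, in which $\tilde Y+C$ replaces $\tilde Y$, the last term is absent. We will not need this inequality, because we bound the error of $\hat m$ directly.

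\subsection{Bounding the prediction error}

We use the following conditions, in which the constants depend on neither $n$ nor $d$.
\begin{enumerate}
\item[(C1)] The $b_j$ are uniformly bounded and orthonormal on $[0,1]^d$, as are cosine products with at most $D'$ non-constant factors. The density of $Z$ on $[0,1]^d$ is bounded above and away from zero.
\item[(C2)] $m=\sum_{j\geq1}\gamma_jb_j$ with $\sum_{j\geq1}\{j/\max(\log^{D-1}j,1)\}^2\gamma_j^2=O(1)$, for a fixed $D\geq1$.
\item[(C3)] $g$ and $\hat g$ take values in $[\sigma,1]$ for some $\sigma>0$. The outcome $Y$ is sub-Gaussian, $\|Y-\Qz\|_\infty\leq M$ and $\|Y-\hat Q\|_\infty=O_p(1)$.
\item[(C4)] $(\hat g,\Qz)$ is independent of the two samples, and $\|\Qz-Q\|=O_p(n^{-\beta})$ for some $\beta\geq0$.
\end{enumerate}
VM give no formal list of conditions. The basis, the ellipsoid, positivity, bounded residuals, the upper bound on the density and the rate in (C4) all appear in their derivation. Sub-Gaussian tails, the lower bound on the density and sufficiently large penalty constants are the usual conditions behind the lasso rate that they import. We discuss independence in Section \ref{cross}.

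Define
\[a_n=\left(\frac{\log^{D-1}n}{n}\right)^{1/3},\qquad s=\lfloor na_n^2\rfloor,\qquad r_n=a_n^2\log J+a_nn^{-1/2}+a_nn^{-\beta},\]
so that $r_n$ is exactly the rate in display (9) of VM. We allow any $J\geq s$ with
\begin{equation}\label{dim}
\log J\leq n^{1/4}\quad\text{if }\beta\geq1/4,\qquad\qquad J\leq n^{5/12}\quad\text{if }\beta<1/4.
\end{equation}
For every $d$ and all large $n$, this includes their choice $J_n\propto d^{D'}n^{1/3}\log^{D'-1}n$ with $D'>D$. It also lets $d$ grow with $n$. We put $\nu_n=0$ in the first case of (\ref{dim}) and $\nu_n=J/n$ in the second.

\begin{theorem}
Assume (C1)--(C4) and (\ref{dim}). Let $t=c\sqrt{\log (J)/n}$ for a sufficiently large constant $c$, and let the penalties be $O(t)$ with $\lambda\geq2t$ and $\mu\geq\lambda+5t$. Then
\begin{align}
\|\hat m-m\|^2&=O_p(a_n^2\log J+\nu_n+\Pi),\label{mse}\\
\Pt\{C(\hat m-m)\}&=O_p(r_n+\Pi).\label{shrink}
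\end{align}
For fixed $d$ and $J=J_n$, both left-hand sides remain $O_p(r_n+\Pi)$ when $\mu\geq\lambda+5t$ is relaxed to $\mu\geq7t$, so that the penalties may be equal.
\end{theorem}

The proof is in Appendix A. When $\beta<1/4$, we have $\nu_n\leq n^{-7/12}\leq r_n$. Hence (\ref{mse}) always gives $\|\hat m-m\|^2=O_p(r_n+\Pi)$, which is the bound of VM without its non-negative excess risk term. For fixed $d$ and $\beta<1/3$, the rate $a_n^2\log J_n+\nu_n$ is polynomially smaller than $r_n$.

Display (\ref{shrink}) concerns the targeting remainder studied in their Appendix B. They report it without $\Pi$, since they apply to $\hat\gamma$ an $l_1$ rate that makes no allowance for bias in the imputed outcomes. We show in Appendix B that $\Pi$ cannot be omitted. This has no consequence for the mean squared error, whose bound contains $\Pi$ in any case.

\subsection{Cross-fitting}\label{cross}

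The theorem also holds when the final regression pools a fixed number of folds of comparable size, each with its own nuisance estimators, and $\Pi$ is the largest of the fold-specific product terms. It suffices that the initial estimators for each fold are independent of that fold and of its targeting sample, which may be the fold itself. Indeed, the pooled score and Gram matrix are weighted averages of the fold-specific ones, and the bounds (\ref{event}) and (\ref{split}) below are preserved under averaging.

Our independence requirement concerns only the initial estimators, not the targeted $\hat Q$. It does exclude the implementation in Section 2.5 of VM, where targeting reuses the observations on which $\Qz$ was trained. Appendix B shows that the bound is false for that implementation unless $\Qz$ is further restricted.

\section{Discussion}

We have derived the oracle bound for the i-learner from two first-order conditions and the double robust identity. The term $a_nn^{-\beta}$ in $r_n$ comes from the part of $m$ that the sieve does not capture. That part contributes to the targeting remainder, but the final regression depends on $C$ only through the $J$ basis directions. This explains why the term is absent from (\ref{mse}).

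Like the original analysis, ours is limited to the identity link, since it uses that $\hat Q$ is linear in $\hat\epsilon$. We also do not know how far the second restriction in (\ref{dim}) can be relaxed when $d$ grows quickly and the initial estimator converges slowly.

\section*{Appendix A}

In this Appendix, we prove the theorem. We use two inequalities for the average $\bar X$ of $N$ i.i.d.\ copies of $X$ \citep[Sections 2.6 and 2.8]{vershynin}. Each holds with probability at least $1-2e^{-x}$. By Hoeffding's inequality, $|\bar X-EX|\leq K\sqrt{x/N}$, where $K$ depends only on the sub-Gaussian norm of $X$. By Bernstein's inequality, $|\bar X-EX|\leq\sqrt{2xE(X^2)/N}+2x\|X\|_\infty/N$.

By (C1), there is a constant $\kappa>0$ with $\kappa|v|_2^2\leq\|b'v\|^2\leq|v|_2^2/\kappa$ for all $v$. In particular, $|P(fb)|_2=O(\|f\|)$ by the Cauchy-Schwarz inequality. Let $\theta=(\gamma_1,\ldots,\gamma_s,0,\ldots,0)'$ and $m_s=b'\theta$. By (C2) and the Cauchy-Schwarz inequality, $\sum_j|\gamma_j|=O(1)$, so $m_s$ is bounded. Moreover,
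\[\|m-m_s\|^2=O\Big(\sum_{j>s}\gamma_j^2\Big)=O\{(s^{-1}\log^{D-1}s)^2\}=O(a_n^2).\]
We use (C2) only here. It may therefore refer to any ordering of the basis functions whose first $s$ terms are in the dictionary, such as an ordering of those in $D$ active variables.

We condition on the initial estimators. Let $\tilde Y_0$ and $C_0$ be defined as $\tilde Y$ and $C$, with $\Qz$ in place of $\hat Q$. With $h=\hat Q-\Qz=wb'\hat\epsilon$, we then have
\[\tilde Y=\tilde Y_0+(1-A)h,\qquad C=C_0-Awh.\]
By (C3), which also gives $|Q-\Qz|\leq M$, the $O(J^2)$ entries of
\[(\tilde Y_0-m_s)b,\quad C_0b,\quad Aw(Y-Q)b,\quad bb',\quad(1-A)wbb',\quad Aw^2bb'\]
are uniformly sub-Gaussian. None of them involves $\hat\epsilon$ or $\hat\gamma$. For $c$ large enough, Hoeffding's inequality and a union bound show that, with probability tending to one,
\begin{equation}\label{event}
|(\Pn-P)f|\leq t\quad\text{and}\quad|(\Pt-P)f|\leq t\quad\text{for every such entry }f.
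\end{equation}
We work on this event, and discard further events of vanishing probability as we go.

\paragraph{Step 1: the targeting update.}
Multiply the first equation in (\ref{kkt}) by $\hat\epsilon$. Since $P\{Aw(Y-Q)b\}=0$,
\begin{align*}
\lambda|\hat\epsilon|_1+\Pt(Ah^2)&=\Pt\{Ah(Y-Q)\}+\Pt\{Ah(Q-\Qz)\}\\
&\leq t|\hat\epsilon|_1+\tfrac12\Pt(Ah^2)+\tfrac12\Pt\{(Q-\Qz)^2\}.
\end{align*}
Using $\lambda\geq2t$ and Markov's inequality, we obtain
\begin{equation}\label{update}
\lambda|\hat\epsilon|_1+\Pt(Ah^2)\leq\Pt\{(Q-\Qz)^2\}=O_p(n^{-2\beta}).
\end{equation}
If $\beta\geq1/4$, then $n^{-2\beta}=o(\lambda)$, so we may assume $|\hat\epsilon|_1\leq1$. In that case $\sigma\|h\|^2\leq P(Ah^2)\leq\Pt(Ah^2)+t|\hat\epsilon|_1^2$, and (\ref{update}) gives $\|\hat Q-Q\|=O_p(n^{-\beta})$.

\paragraph{Step 2: the score of the imputed outcomes.}
By (\ref{proj}), (\ref{kkt}) and (\ref{dr}),
\begin{equation}\label{score}
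\Pn\{(\tilde Y-m_s)b\}=P\{(m-m_s+R)b\}-\lambda z^*+\zeta+\xi,
\end{equation}
where
\begin{align*}
\zeta&=(\Pn-P)\{(\tilde Y_0-m_s)b\}+(\Pt-P)(C_0b),\\
\xi&=(\Pn-P)\{(1-A)hb\}-(\Pt-P)(Awhb).
\end{align*}
The first term in (\ref{score}) has squared Euclidean norm $O(a_n^2+\Pi)$. By (\ref{event}), $|\zeta|_\infty\leq2t$ and $|\xi|_\infty\leq2t|\hat\epsilon|_1$. The latter is at most $2t$ if $\beta\geq1/4$.

If $\beta<1/4$, we show instead that $|\xi|_2^2=O_p(J/n)$. Consider the bilinear form $(f,v)\mapsto(\Pn-P)\{(1-A)fb'v\}$, for $f$ in the span of $wb$ with $\|f\|_\infty\leq1$, and $|v|_2\leq1$. By comparison of volumes, each of these two unit balls has a $1/4$-net of at most $9^J$ points. By bilinearity, the supremum of the form is at most twice its maximum over the nets. For fixed $(f,v)$, the summands have second moment $O(1)$ and absolute value $O(\sqrt J)$. Bernstein's inequality with $x=5J$ and a union bound (note that $81<e^5$) show that the supremum is $O_p(\sqrt{J/n}+J^{3/2}/n)=O_p(\sqrt{J/n})$. The same holds with $\Pt$ and $Aw$ in place of $\Pn$ and $1-A$. The claim follows, because $\|h\|_\infty=O_p(1)$ by (C3).

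In both cases, since $\lambda+4t\leq\mu-t$, we have found that
\begin{equation}\label{split}
\Pn\{(\tilde Y-m_s)b\}=p+q,\qquad|p|_\infty\leq\mu-t,\qquad|q|_2^2=O_p(a_n^2+\nu_n+\Pi).
\end{equation}

\paragraph{Step 3: the final regression.}
Let $\delta=\hat\gamma-\theta$. The second equation in (\ref{kkt}) reads $\Pn(bb')\delta+\mu z=p+q$. We have $z_j\delta_j=|\delta_j|$ for $j>s$, and therefore $z'\delta\geq|\delta|_1-2\sqrt s|\delta|_2$. Multiplying the equation by $\delta$ thus gives
\begin{equation}\label{key}
\Pn\{(b'\delta)^2\}+t|\delta|_1\leq\rho|\delta|_2,\qquad\rho=|q|_2+2\mu\sqrt s,
\end{equation}
where $\rho^2=O_p(a_n^2\log J+\nu_n+\Pi)$. In particular, $|\delta|_1\leq\min(\sqrt J,\rho/t)|\delta|_2$, so that by (\ref{event}),
\[\Pn\{(b'\delta)^2\}\geq\kappa|\delta|_2^2-t|\delta|_1^2\geq\{\kappa-\min(tJ,\rho^2/t)\}|\delta|_2^2.\]
The minimum is $o_p(1)$. Indeed, if $\beta<1/4$, then $tJ\to0$ by (\ref{dim}). If $\beta\geq1/4$, then $a_n^2\log J=o(t)$ by (\ref{dim}), and $\Pi\leq\|\hat Q-Q\|^2=o_p(t)$ by Step 1. Hence (\ref{key}) yields $\kappa|\delta|_2^2/2+t|\delta|_1\leq\rho|\delta|_2$, and we conclude that
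\begin{equation}\label{rates}
|\delta|_2\leq2\rho/\kappa,\qquad t|\delta|_1\leq2\rho^2/\kappa.
\end{equation}
Since $\hat m-m=b'\delta-(m-m_s)$, the first bound proves (\ref{mse}).

\paragraph{The remaining assertions.}
For (\ref{shrink}), write
\[\Pt\{C(\hat m-m)\}=\lambda\delta'z^*-\Pt\{Aw(Y-Q)(m-m_s)\}-\Pt\{Aw(Q-\Qz-h)(m-m_s)\}.\]
The first term is $O(\rho^2)$ by (\ref{rates}). The second has mean zero and variance $O(a_n^2/n)$. The third is $O_p(a_nn^{-\beta})$ by (\ref{update}) and the Cauchy-Schwarz and Markov inequalities. This proves (\ref{shrink}).

Finally, let $d$ be fixed and $J=J_n$, and assume only $\mu\geq7t$. If $\beta<1/3$, we assign $-\lambda z^*$ to $q$ instead of $p$; its squared norm is at most $J\lambda^2=O(r_n)$. If $\beta\geq1/3$, then $|\lambda z^*-P(Cb)|_\infty\leq2t$ by (\ref{event}), and we assign only $-P(Cb)$ to $q$; its squared norm is $O(\|\hat Q-Q\|^2)=O_p(n^{-2/3})$. In both cases $|p|_\infty\leq6t\leq\mu-t$ and $tJ\to0$, so the rest of the proof applies with $\rho^2=O_p(r_n+\Pi)$.\qed

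\section*{Appendix B}

In this Appendix, we justify the two qualifications made in Section 2. Neither example is needed for the proof. In both, $d=D=1$, $Z$ is uniform, the basis is the cosine basis with $b_1=1$, and $J$ is $n^{1/3}$ times a non-negative power of $\log n$, rounded up. We take $Y=1$, so that $Q=m=1$, and $\beta=1/4$, so that $r_n$ is of the order $n^{-7/12}$. The penalties are as in the theorem.

First, suppose that targeting reuses the training data of $\Qz$, and that imputation is done on held-out folds. Let $L=Z$ and $\hat g=g=1/2$, so that $\Pi=0$. Let $\Qz$ equal 1 at its training points and $1+n^{-1/4}$ elsewhere. The training residuals vanish, so $\hat\epsilon=0$ and $\tilde Y=1+(1-A)n^{-1/4}$ almost surely. Comparing the final objective at $\hat\gamma$ and at $(1,0,\ldots,0)'$ gives $\mu|\hat\gamma|_1\leq\mu+n^{-1/2}/2$, whence $(\Pn-P)\hat m=O_p(t)$. By (\ref{kkt}), also $|\Pn(\tilde Y-\hat m)|\leq\mu$. It follows that
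\[\|\hat m-m\|^2\geq\{P(\hat m-1)\}^2=\{1/4+o_p(1)\}n^{-1/2},\]
which is not $O_p(r_n+\Pi)$.

Next, we show that (\ref{shrink}) fails without $\Pi$. Let $L=(Z,W)$, with $W$ an independent uniform sign. Take $g=1/2+W/4$, $\hat g=1/2$ and
\[\Qz=1-xW\sum_{j=1}^Jb_j(Z),\qquad x=n^{-1/4}J^{-1/2}.\]
Then $\|\Qz-Q\|=n^{-1/4}$, $\|\Qz-Q\|_\infty\to0$ and $t=o(x)$. Step 1 gives $|\hat\epsilon|_1=o_p(1)$, so all conditions of the theorem hold, and Step 3 gives $|\delta|_1=o_p(1)$. By (\ref{kkt}) and (\ref{event}), the quantities
\[P(Cb_j)=x/4-\hat\epsilon_j/2,\qquad P\{(\tilde Y-\hat m)b_j\}=x/4+\hat\epsilon_j/2-\delta_j\]
are therefore $O_p(t)$, uniformly in $j$. Thus all $\hat\epsilon_j$ and $\delta_j$ equal $x/2+O_p(t)$, and $z^*=(1,\ldots,1)'$ with probability tending to one. We conclude that
\[\Pt\{C(\hat m-m)\}=\lambda\sum_{j=1}^J\delta_j=\{1/2+o_p(1)\}\lambda Jx,\]
which exceeds $r_n$ by a factor of order at least $\sqrt{\log n}$. In the same example $\Pt(Cm)=\lambda$, which is polynomially larger than $r_n$. The rate $r_n$ must therefore be understood to concern the remainder at $\hat m-m$, as in Appendix B of VM, and not at $m$ itself.

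\end{document}
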